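# Counting Infection Sources and Recovering Their Regions in Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection that has been spreading for an unknown time may have been introduced once or many times. We ask whether one snapshot of the infected nodes determines the number of sources, their locations, and the set of nodes infected by each. We study the susceptible-infected model on an arbitrary bounded-degree network to which a sparse set of random long links has been added. Suppose that $n$ of the $N$ nodes have been infected from $k=o(n)$ separated sources, with $k$ unknown. We give an estimator of complexity $O(n\log^2 n)$ that finds $k$ up to a factor $1+o(1)$, and exactly if $k$ is bounded. It locates almost every source to within $o(\log(n/k))$ hops. Both guarantees hold as long as a fixed fraction of the nodes remains healthy. If the original network has polynomial growth and $n=o(N)$, a weighted Voronoi partition assigns all but $o(n)$ infected nodes to their true sources. This range cannot be enlarged: in the configuration model with $k\ge2$, every estimator makes at least a constant multiple of $n^2/N$ errors on average, even if it knows the sources and all infection times.

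## I. Introduction

When an outbreak is discovered, one of the first questions is how many times it was introduced. A disease brought into a city by one traveler calls for a different response from one brought in by a hundred. The same question arises for malware in a computer network and for a false story in a social network. One would then like to find the introductions and to attribute each case to one of them. Often the only evidence is the set of infected nodes and the connections among them.

Luo, Tay and Leng [1] posed this as the joint estimation of the *infection sources* and their *infection regions* when the number of sources is unknown. In a network with long-range links, the regions do not remain separate. They interleave, and each can touch the others along a very large number of edges. Because the elapsed time is unknown, a few old sources must also be distinguished from many younger ones. In this paper we show that both difficulties can be overcome.

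### A. Related Works

Shah and Zaman [2] began the mathematical study of single source estimation, and Khim and Loh [3] obtained confidence sets on regular trees. For multiple sources, [1] proves consistency for at most two sources in geometric trees satisfying a degree condition. It also shows that a Voronoi partition is the most likely infection partition in a tree, under a condition on the paths joining the sources. For more sources and for graphs with cycles, [1] gives a heuristic of complexity $O(k_{\max}^3n^2)$, which needs a bound $k_{\max}$ on the number of sources.

The closest result we know for graphs with cycles is due to Zhu, Chen and Ying [4]. They recover a known, constant number of sources exactly, for a discrete-time diffusion on an Erdős–Rényi graph of mean degree $\Omega(\log N)$. Their theorem allows partial observations. It requires the snapshot to be taken before about $N^{2/3}$ nodes can have been reached, and their algorithm has complexity exponential in the number of sources.

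The methods of [5] and [6] select the number of sources by optimizing a measure of fit, and [6] proves an approximation ratio for its objective. The procedures of [7], [8] guarantee coverage on general graphs. These guarantees do not imply consistent recovery. We know of no earlier consistency theorem for an unknown number of sources, or for their regions, in bounded-degree networks with cycles once the regions have merged.

Our network model includes the small-world construction of [9] and the graphs with an added random matching studied in [10], when the minimum degree is at least two. We borrow several tools:

- Revealing random links as the infection reaches them is standard in first-passage percolation [11].
- We use the expansion theorem of [12] and the scarcity of short cycles, as in [13].
- Our converse uses an urn argument of the kind in [14].
- Separating merged objects by the peaks and basins of a depth function is an idea from image segmentation [15].

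### B. Our Contributions

Our main contributions are as follows.

(i) We define a score, computed from the snapshot, that measures how long a node has been infected up to a common factor. The fraction of nodes at which it fails at scale $j$ decays doubly exponentially in a power of $j$.

(ii) We use the score to count and locate the sources. The local network may be any bounded-degree graph, the number of sources may be any $o(n)$, and any fixed fraction less than one of the nodes may be infected. The estimator needs neither the elapsed time nor a bound on the number of sources.

(iii) For local networks of polynomial growth, we prove that a Voronoi partition in a metric weighted by the score recovers the infection regions whenever $n=o(N)$.

(iv) We prove that in the configuration model no estimator recovers the regions when $n$ is proportional to $N$. In that regime the sources can be counted and located, but their regions cannot be recovered.

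Section II describes the model. Section III treats the sources and Section IV their regions. Section V concludes, and the proofs are in the appendices.

## II. Problem Formulation

Let $H$ be a graph on $N$ nodes, called the **local network**. Some nodes carry half-edges, called **ports**, whose total number is even. The ports are paired uniformly at random to form **long links**. The network $G$ is $H$ together with the long links, with loops and parallel edges allowed.

**Assumption 1.** There is a constant $d$ such that every node has degree at most $d$ in $G$. The nodes are partitioned into **cells**, each of which is connected in $H$, has at most $d$ nodes, and carries at least three ports.

For a suitable $d$, this covers the following networks.

- *The configuration model* with bounded degrees at least three, including random regular graphs. Here $H$ has no edges and each cell is one node.
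- *A random perfect matching added to any bounded-degree graph of minimum degree at least two*, such as a ring or a lattice. To form cells, take a maximal family of disjoint closed neighborhoods and attach each remaining node to an adjacent one.
- *Any connected bounded-degree graph with at most $\gamma N$ long links added*, for any fixed $\gamma>0$. Cut a spanning tree into bounded pieces of at least $2/\gamma$ nodes and give each piece four ports.

We use the susceptible-infected model of [1], [2]. At time $0$ a set $S^*$ of $k$ **sources** is infected. An infected node transmits along each incident edge after an independent exponential delay of rate one. Let $T(v)$ be the infection time of $v$, and let $A_u$ be the infected set at time $u$.

The snapshot is taken at the time $t$ when $n$ nodes are infected. These nodes induce the **infection graph** $G_n$. The **age** of $v$ is $t-T(v)$, which is negative if $v$ is healthy. Following transmissions backward from $v$ gives its **chain**, which ends at a source. The **infection region** of a source consists of the nodes of $G_n$ whose chains end there.

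The observer sees $G_n$, knows which of its edges are long links, and knows the cells that meet it and their ports. In the configuration model this is just $G_n$ and the degrees of its nodes in $G$. The observer knows neither $k$ nor $t$. All limits are as $N\to\infty$, and "w.h.p." means with probability tending to one. Put
$$L=\log(n/k).$$

**Assumption 2.** We have $L\to\infty$, and $n\le(1-\delta)N$ for a constant $\delta>0$.

**Assumption 3.** The sources are chosen independently of the long links. All but at most $ke^{-\sqrt L}$ of them are at $H$-distance more than $L^{0.9}$ from every other source.

The separation condition is vacuous in the configuration model. For uniformly random sources it holds w.h.p. in every $H$, because the expected fraction violating it is $O(d^{L^{0.9}}k/N)\le e^{-L+o(L)}$. We treat $S^*$ as fixed. Distances are measured in $G$ unless stated otherwise.

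## III. Counting and Locating the Infection Sources

In this section we first show how to read ages from the snapshot. We then find the sources as the peaks of the estimated age.

### A. Estimation of Ages

A **scout** from $v$ starts in the cell of $v$ and crosses the long link at a uniformly chosen port of that cell. At each later step it leaves its current cell by a uniformly chosen port other than the one by which it arrived. It **survives $j$ steps** if its initial cell and the next $j$ cells are entirely infected.

The **score** $F(v)$ is the largest integer $j\le(\log n)^2$ such that, given the snapshot, a scout from $v$ survives $j$ steps with probability at least $1/2$. If there is no such $j$, we set $F(v)=0$.

To compute the scores, let $p_j(q)$ be the probability that a scout leaving by port $q$ finds its next $j$ cells entirely infected, with $p_0=1$. If the partner of $q$ lies in an entirely infected cell, then $p_j(q)$ is the average of $p_{j-1}$ over the other ports of that cell. Otherwise $p_j(q)=0$. Each round takes $O(n)$ operations.

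A long link leads to a nearly uniform location. Hence the infection follows a scout's path at an average time per step, $\sigma$, that does not depend on where the scout starts. We define $\sigma$ in Appendix A; the estimators never use it. Put
$$r_j=\lceil j^{0.4}\rceil,\qquad h_j=\lceil\exp(j^{0.3})\rceil .$$
Let $X_j$ be the set of infected nodes $v$ for which one of the following holds:

- **(a)** $F(v)\ge j$, but every node within $G_n$-distance $d(r_j+1)$ of $v$ has age less than $\sigma j-j^{0.6}$.
- **(b)** $F(v)<j$, but every node within distance $d(r_j+1)$ of $v$ has age in $[\sigma j+j^{0.6},\,2\sigma j]$.

Thus $X_j$ is the set of nodes whose score is wrong at scale $j$. The following lemma is proved in Appendix B.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. For every $\epsilon>0$ there are constants $c,C,j_0>0$ and, for all large $N$, an event $\mathcal G$ of probability at least $1-\epsilon$ with the following properties. On $\mathcal G$ we have $1\le\sigma\le C$ and $cL\le t\le CL$. Moreover,*
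$$\mathbb E\big[|X_j|\mathbf 1_{\mathcal G}\big]\le 3ne^{-h_j}\qquad\text{for } j_0\le j\le(\log n)^2 .$$

The fast decay matters because a single false peak changes the count. For $j$ of order $L$, the bound is much smaller than $k$.

### B. Unknown Number of Infection Sources

All sources have the same age, so we look for clusters of nodes whose scores are close to the top level.

**Algorithm 1: Source Estimation**

1. Compute $F(v)$ for every $v\in G_n$.
2. Let $\ell$ be the largest $j$ such that at least $ne^{-j^2}$ nodes have $F(v)\ge j$.
3. Set $Y=\{v:F(v)\ge\ell-\ell^{0.65}\}$.
4. Form the subgraph of $G_n$ induced by the nodes within $G_n$-distance $\ell^{0.7}$ of $Y$. Its components partition $Y$ into sets called **cores**.
5. Return the cores and their number $\hat k$.

The algorithm uses $O(n\log^2n)$ arithmetic operations. The proof of the next theorem is in Appendix C.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Then w.h.p.*
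$$|\hat k-k|\le ke^{-\sqrt L/2},$$
*and all but at most $ke^{-\sqrt L/2}$ sources $s$ lie in a core that contains no other source and is contained in the ball of radius $L^{0.7}$ around $s$. In particular, if $k<e^{\sqrt L/2}$, then w.h.p. $\hat k=k$ and every source is located in this way.*

The long links cannot simply be omitted. On a ring, the arcs grown from two sources at distance $\lceil\log n\rceil$ merge after $O(\log n)$ infections w.h.p. The position of the merged arc then acquires a binomial displacement with standard deviation of order $\sqrt n$. The snapshot is therefore within $o(1)$ in total variation of a single source snapshot.

## IV. Identifying the Infection Regions

In this section we attribute the infected nodes to the cores, and we determine the range of $n$ in which this is possible.

### A. A Weighted Voronoi Partition

The estimator of [1] assigns each node to the nearest estimated source in $G_n$. When regions interleave, a short path may pass from one region to another through recently infected nodes. A chain, in contrast, visits older and older nodes. We therefore make old nodes cheap to traverse.

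**Algorithm 2: Region Estimation**

1. Run Algorithm 1.
2. Give each node $v$ the cost $f(F(v))$, where $f(x)=2^{-\lfloor x^{0.2}\rfloor}$. The cost of a path is the sum of the costs of its nodes.
3. Assign each node to the core reached by a cheapest path in $G_n$ from that node to $Y$.

Step 3 is one run of Dijkstra's algorithm, so the complexity remains $O(n\log^2n)$. The following theorem is proved in Appendix D.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $n=o(N)$. Suppose also that, for constants $c_0$ and $\alpha$, every ball of radius $r\ge1$ in $H$ has at most $c_0r^\alpha$ nodes. Then the fraction of infected nodes assigned to a core that contains their own source, and no other source, tends to one in probability.*

### B. A Converse

The next result, proved in Appendix E, shows that the condition $n=o(N)$ is needed.

**Theorem 3.** *Consider the configuration model under Assumptions 1–3, with $k\ge2$. There is a constant $c>0$ such that, for large $N$, every estimator assigns the wrong source to at least $cn^2/N$ infected nodes in expectation. This remains true if the estimator is given $G$, $S^*$ and all infection times.*

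Thus, in the configuration model with at least two sources, the regions can be recovered with a vanishing fraction of errors if and only if $n=o(N)$.

## V. Conclusion

A sparse set of random long links makes a snapshot record the approximate ages of the infected nodes. We have used these ages to count and locate an unknown number of sources in nearly linear time, with no structural condition on the local network beyond bounded degree and the cell partition. Under polynomial local growth we have also recovered the infection regions, throughout the range $n=o(N)$.

The guarantees are asymptotic. We have not optimized the exponents or tested the algorithms at practical sizes. We have also assumed that long links can be distinguished from local edges. Removing this assumption, and the growth condition in Theorem 2, are natural next steps.

## Appendix A: Preliminaries

Fix $\epsilon>0$. Positive constants $c,C$ may change from line to line and may depend on $\epsilon,d,\delta,c_0,\alpha$. Inequalities are asserted for large values of $N$ and of the scale parameters. In Appendices C and D, "w.h.p." means that the probability that $\mathcal G$ holds and the statement fails tends to zero. This suffices because $\epsilon$ is arbitrary.

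### Revealing the links

The number of ports is between $3N/d$ and $dN$. A port is *open* if its node is infected and its link has not been revealed. When its delay expires, it *calls*: its partner is drawn uniformly from the other unrevealed ports. If the partner's node is healthy, it becomes infected and is called a *landing node*. Otherwise the call is *idle*. Links may also be revealed ahead of time. The unrevealed ports always remain uniformly paired.

### Three elementary bounds

Rank the nodes in order of infection, with the sources first, and let the process continue beyond time $t$. Let $x$ be the node of a given rank.

There are at most $d^l$ paths of length $l$ from $x$. A sum of $l$ independent delays is at most $y$ with probability at most $y^l/l!$. Hence, for $m\ge8dy$,
$$\mathbb E\,\#\{\text{descendants of }x\text{ at least }m\text{ generations later, infected by }T(x)+y\}\le\sum_{l\ge m}\frac{(dy)^l}{l!}\le2e^{-m}.\tag{1}$$

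Call $x$ *$b$-slow* if some node within distance $b^{0.45}$ of $x$ is healthy at time $T(x)+b^{0.55}$. A union bound and a Chernoff bound along shortest paths give
$$\mathbb P(x\text{ is }b\text{-slow})\le d(2d)^{b^{0.45}}e^{-b^{0.55}/2}\le e^{-\sqrt b}.\tag{2}$$

Finally, suppose that all revealed links have both ends in a set $U$ of $o(N)$ nodes. Reveal the ball of radius $\rho=o(\log N)$ around a node at $H$-distance more than $\rho$ from $U$. The ball can meet $U$ only if one of at most $d^{\rho+1}$ newly drawn partners is within $H$-distance $\rho$ of $U$. Therefore
$$\mathbb P(\text{the ball meets }U)\le C|U|d^{2\rho}/N.\tag{3}$$

### Zones and the constant $\sigma$

Give each directed edge of $H$ its own delay, and let $D_H(x,y)$ be the least total delay of an $H$-path from $x$ to $y$. Inside $T$ and $D_H$ we identify a port with its node. Define
$$\sigma=1+\mathbb E\big[D_H(Q,Q')\mid H\text{-delays}\big],$$
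where $Q$ is a uniform port and $Q'$ is a uniform other port of the same cell.

For a port $q$, let $W(q)$ be the sum of the $H$-delays inside its cell. Let $m$ be the least positive integer with $m\ge W(q)$ such that every self-avoiding $H$-path of $m$ edges ending in that cell has delay greater than $W(q)$. Put $R(q)=m+d$. The *zone* $Z(q)$ is the $H$-ball of radius $R(q)$ around $q$. Zones have the following property.

**(Z)** Suppose that a call lands at $q$ at time $u$, and that $Z(q)$ was healthy before then. Let $y$ be in the cell of $q$. If no other node of $Z(q)$ is infected through a long link by time $T(y)$, then $T(y)=u+D_H(q,y)$.

Indeed, $T(y)\le u+D_H(q,y)\le u+W(q)$. The final stretch of $H$-edges in the transmission path to $y$ begins either at $q$ or outside $Z(q)$. In the second case its last $m$ edges lie in $Z(q)$. They are therefore started no earlier than $u$ and take longer than $W(q)$, a contradiction.

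### The event $\mathcal G$

Let $\eta>0$ be a small constant, chosen in Appendix B. Let $t_\eta$ be the smaller of $t$ and the first time at which $|A_u|\ge\eta N$. The *cell graph* has the cells as vertices and the long links as edges. The event $\mathcal G$ consists of four conditions.

- **(G1)** In the cell graph, every ball of radius $(\log N)^{0.9}$ contains at most one cycle, and all but $\sqrt N$ of these balls contain none.
- **(G2)** For $0\le u\le u'\le t$, we have $ce^{c(u'-u)}\le|A_{u'}|/|A_u|\le Ce^{C(u'-u)}$.
- **(G3)** The average of $e^{cR(q)}$ over all ports is at most $C$.
- **(G4)** At time $t_\eta$, at least $c_\eta N$ healthy nodes carry a port and have residual delay greater than $\Delta$ on every incoming $H$-edge. Here $\Delta=\Delta(\eta)$ is a constant for which (G2) implies $t-t_\eta<\Delta$.

The constants in (G2) and (G3) do not depend on $\eta$. These conditions imply $cL\le t\le CL$ and $1\le\sigma\le C$. We now check that the constants can be chosen so that $\mathbb P(\mathcal G)\ge1-\epsilon$.

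For (G1), exploring one ball reveals $N^{o(1)}$ links, and each closes a cycle with probability $N^{-1+o(1)}$. One cycle thus has probability at most $N^{-1+o(1)}$, and two have probability at most $N^{-2+o(1)}$. Markov's inequality and a union bound give (G1) w.h.p.

For (G2), we use [12, Lemma 5.3]: a random multigraph with given bounded degrees, all at least three, w.h.p. has edge expansion bounded below by a positive constant. This applies to the cell graph.

It follows that every node set $U$ with $|U|\le(1-\delta)N$ has at least $c|U|$ boundary edges in $G$. To see this, suppose that $U$ splits $m$ cells. Each gives a boundary edge, so we may assume that $m$ is at most a small multiple of $|U|$. Then $c|U|$ long links leave the union of the cells contained in $U$, and at most $d^2m$ of them end in split cells.

The time spent with exactly $i<n$ infected nodes therefore lies between $E_i/(di)$ and $E_i/(ci)$, where the $E_i$ are independent exponentials. By Kolmogorov's inequality, all partial sums of $\sum_i(E_i-1)/i$ are bounded by a constant with probability at least $1-\epsilon/4$. This gives (G2).

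For (G3), note that $R(q)>m+d$ requires either $W(q)>m/(8d)$, or an $H$-path of $m$ edges into the cell with delay at most $m/(8d)$. Both events have probability at most $Ce^{-cm}$. Markov's inequality gives (G3) with probability at least $1-\epsilon/4$.

For (G4), at least $N/(2d)$ nodes carrying ports are healthy at time $t_\eta$. Their incoming residual delays are independent exponentials. Each such node qualifies independently with probability at least $e^{-d\Delta}$, so (G4) holds w.h.p.

## Appendix B: Proof of Lemma 1

Write $r=r_j$, $h=h_j$ and $J=h^2$. Note that $J=N^{o(1)}$. We show that a node of $X_j$ forces many of $J$ independent scouts to behave atypically, and that this has probability at most $Ce^{-cJ}$.

**Step 1: Reduction to $J$ scouts.** Let $\tau$ be the first time at which $|A_u|\ge ne^{-C_1j}$. For a large constant $C_1$, (G2) gives $t-\tau\le Cj$, and either $\tau=0$ or $t-\tau>2\sigma j$. Also $\tau\le t_\eta$.

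By (1), the expected number on $\mathcal G$ of infected nodes farther than $h$ from $A_\tau$ is at most $2ne^{-h}$. Every other infected node is the endpoint of a *route*, which consists of a starting node in $A_\tau$ and a sequence of at most $h$ choices of incident edges. There are at most $nd^{h+1}$ routes.

Fix a route, let $v$ be its endpoint, and launch $J$ independent scouts from $v$. At time $\tau$, reveal the links on the route and those crossed by the scouts in their first $r$ steps. Let $q_i$ be the port by which scout $i$ leaves at step $r+1$.

Call the scout *fresh* if $q_i$ is unrevealed, differs from every other $q_{i'}$, and belongs to a node not infected before $\tau$. A fresh scout is *misleading* in either of these cases:

- $q_i$ has age less than $\sigma j-j^{0.6}$, but the next $j-r$ cells are entirely infected.
- $q_i$ has age at least $\sigma j+j^{0.6}$, but one of the next $j-r$ cells contains a healthy node.

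Condition on the graph and the whole infection, and suppose that $\mathcal G$ holds. In a ball with at most one cycle, at most three nonbacktracking paths of a given length lead from a given cell to a given port. Hence $q_i$ equals any given port with probability at most $3\cdot2^{-r}$. A scout can reuse one of its own links only on the cycle or on the path leading to it, and these contain $O(r)$ links.

Consider the event that some $q_i$ lies on the route, lies on the first $r$ steps of some scout, or equals another $q_{i'}$. Its probability is at most
$$CJ(h+Jr)2^{-r},$$
which tends to zero as $j$ grows.

Now suppose that $v\in X_j$. In case (a), each scout survives $j$ steps with probability at least $1/2$. The port $q_i$ of a survivor is within $G_n$-distance $d(r+1)$ of $v$. In case (b), each scout survives its first $r$ steps, and fails by step $j$ with probability at least $1/2$. In both cases the relevant ports have age at most $2\sigma j$, so they were not infected before $\tau$. Thus at least $J/3$ scouts are misleading with conditional probability at least $1/2$.

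It remains to prove that, for each route,
$$\mathbb P(\mathcal G,\ \text{at least }J/3\text{ scouts are misleading})\le Ce^{-cJ}.\tag{4}$$
This will give $\mathbb E[|X_j|\mathbf 1_{\mathcal G}]\le2ne^{-h}+2Cnd^{h+1}e^{-ch^2}\le3ne^{-h}$. From now on we condition on $H$-delays satisfying (G3) and on everything revealed at time $\tau$.

**Step 2: Following the scouts until $t_\eta$.** Each fresh scout waits at its port until that port calls. It then crosses the link and chooses its next port.

To generate this, give each scout independent triples $(E_m,Q_m,Q'_m)$ for $m\le j$. Here $E_m$ is the exponential delay of its $m$th port, $Q_m$ is uniform over all ports, and $Q'_m$ is a uniform other port in the cell of $Q_m$. At its $m$th call, $Q_m$ is used as the partner if it is available. Otherwise a uniform available partner is drawn.

Let $U_u$ consist of the infected nodes, the nodes carrying a revealed port or some $q_i$, and all zones assigned so far. Put
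$$\varphi(u)=|A_u|/N+N^{-1/2}.$$
Fix a small constant $\theta>0$. A scout's call at time $u$ is *clean* if
$$d^{R(Q_m)}\le\varphi(u-)^{-\theta}\quad\text{and}\quad Z(Q_m)\cap U_{u-}=\emptyset .$$
After a clean call, the scout is assigned the zone $Z(Q_m)$ and waits at $Q'_m$. A scout is *lost* if any of the following occurs:

- Its call is not clean.
- Another call takes its port.
- Another call lands in its current zone while its port is not yet open.

We stop following a scout when it is lost or has made $j-r$ calls. The rest of its path is generated later with new randomness. This construction gives the correct joint law of the graph, the infection and the scouts.

There are at most $Jj$ zones, each with at most $dN^{\theta/2}$ nodes. Hence $|U_u|\le N\varphi(u)$. By (G3), and by counting the ports near $U_u$, a scout's call fails to be clean with probability at most $C\varphi^{c\theta}+C\varphi^{1-\theta}$.

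Calls occur at total rate at most $d|A_u|$, so a given port is hit at rate at most $C\varphi(u)$. A zone assigned at time $u_0$ has at most $C\varphi(u_0)^{-\theta}$ ports. It matters only until $u_0+W(Q_m)$. During that interval, (G2) gives
$$\varphi(u)\le C\varphi(u_0)e^{CR(Q_m)}\le C\varphi(u_0)^{1/2},$$
provided that $\theta$ is small. The zone is therefore hit at rate at most $C\varphi(u)^{1-2\theta}$.

Altogether, each scout is lost at rate at most $C\varphi(u)^\kappa$, where $C$ and $\kappa>0$ do not depend on $\eta$. By (G2), the total integrated loss rate up to $t_\eta$ is at most $(C\eta^\kappa+o(1))J$. For small $\eta$ this is at most $J/1000$.

A counting process reaches $m$ while its integrated rate is at most $\lambda$ with probability at most $e^{(e-1)\lambda-m}$. The zones are disjoint and avoid the initial ports $q_i$, so one call loses at most two scouts. Hence at most $J/20$ scouts are lost, except on an event whose intersection with $\mathcal G$ has probability at most $e^{-cJ}$.

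**Step 3: Timing.** Call a scout *punctual* if, for every $m\le j$,
$$\Big|\sum_{l\le m}\big(E_l+D_H(Q_l,Q'_l)\big)-\sigma m\Big|\le j^{0.55}\quad\text{and}\quad W(Q_m)\le j^{0.55}.$$
By (G3) and Kolmogorov's inequality, this has probability tending to one as $j$ grows, independently for each scout. So all but $J/20$ fresh scouts are punctual, except with probability $e^{-cJ}$.

Consider a punctual scout that is not lost. By (Z), its calls up to $t_\eta$ follow a schedule in which the $m$th call is within $2j^{0.55}$ of $T(q_i)+\sigma m$.

If $q_i$ has age at least $\sigma j+j^{0.6}$, the scout makes $j-r$ calls, and all the corresponding cells fill, before time $t-\Delta$. It is therefore not misleading. If $q_i$ has age less than $\sigma j-j^{0.6}$, then at time $t_\eta$ the scout is at an unrevealed port and has at least $cj^{0.6}$ of its $j-r$ steps left.

**Step 4: The remaining steps.** We show that almost all scouts still being followed at $t_\eta$ meet a cell containing a node that is healthy at time $t$ within a constant number $K$ of further steps.

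By memorylessness, we may generate the future by completing the pairing uniformly and attaching an independent exponential residual delay to each *receiving* port. Call a node counted in (G4) *safe* if all its receiving delays exceed $\Delta$. On $\mathcal G$, safe nodes are healthy at time $t$. Given (G4), there are at least $c'_\eta N$ of them, except with probability $e^{-cN}$. Condition on the safe nodes. The unrevealed pairing is still uniform.

Run the scouts one after another for $K$ steps each. At the start of each run, the fraction of revealed ports is at most $C\eta\le1/2$. Compare the scout with the following Markov chain on arrival ports. The chain chooses a uniform other port of its current cell. If that port was revealed at the start of the run, it moves to the partner. Otherwise it *draws* a uniform port among those then unrevealed.

This chain is doubly stochastic and begins with a draw. At every step its law is therefore at most twice the uniform law. By Markov's inequality, at least $K/2$ of its steps are draws, except with probability $C\eta$. The draws are independent, so the chain misses all safe nodes with probability at most
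$$C\eta+(1-c'_\eta/d)^{K/2}.$$
Choose $\eta$, and then $K$, so that this is less than $1/200$.

The scout can be coupled to agree with the chain until the chain uses an initially unrevealed port twice. We stop the run if this happens, or if the run touches a port at which another scout is waiting. Either event requires a draw within $K$ revealed links of one of the following:

- a cell visited earlier in the run;
- the cell of another scout;
- a revealed cycle of length at most $K$.

As long as the revealed links satisfy (G1), this has probability $O(N^{-1/2})$. If they violate (G1), then $\mathcal G$ fails.

Thus each run fails to find a safe node with conditional probability at most $1/100$. A failed run affects that scout and at most one other, which we discard. Except with probability $e^{-cJ}$, at most $J/20$ scouts are affected.

Steps 2–4 leave at most $3J/20<J/3$ misleading scouts. This proves (4) and the lemma. ∎

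We will use the lemma through Markov's inequality. For any $j_1\to\infty$, w.h.p.
$$|X_j|\le ne^{-h_j/2}\qquad\text{for all }j_1\le j\le(\log n)^2.\tag{5}$$

## Appendix C: Proof of Theorem 1

Call a node *stray* if it is infected by time $L^{0.66}$ and its chain has more than $L^{0.67}$ edges. Let $X$ consist of the stray nodes and all the sets $X_j$ with $j\ge\sqrt L$. By (1), (5) and $n=ke^L$, w.h.p. $|X|\le ke^{-\sqrt L}$.

Call a source *regular* if:

1. no other source is within distance $L^{0.9}$ of it;
2. it is not $L$-slow;
3. no node of $X$ is within distance $L^{0.85}$ of it.

By Assumption 3 and (3), the expected number of sources violating the first condition is at most $ke^{-\sqrt L}+ke^{-L+o(L)}$. By (2), the expected number violating the second is at most $ke^{-\sqrt L}$. Each node of $X$ is within distance $L^{0.85}$ of at most one source satisfying the first condition. Hence w.h.p. at most $ke^{-\sqrt L/2}$ sources are irregular.

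We next determine $\ell$. Put
$$j_-=\lfloor t/\sigma-2t^{0.6}\rfloor,\qquad j_+=\lceil t/\sigma+2t^{0.6}\rceil .$$
For $j\ge j_+$, no node has age as large as $\sigma j-j^{0.6}$. So $\{F\ge j\}\subset X_j$, and by (5) this set has fewer than $ne^{-j^2}$ nodes.

Around a regular source $s$, all nodes within distance $L^{0.45}$ have ages in $[t-L^{0.55},t]$. Since $s\notin X_{j_-}$, we get $F(s)\ge j_-$. There are at least $k/2\ge ne^{-j_-^2}$ regular sources. Therefore
$$j_-\le\ell<j_+ .\tag{6}$$
In particular $\ell-\ell^{0.65}\le j_-$, so every regular source belongs to $Y$.

Now let $v\in Y\setminus X$ and $j=\lceil\ell-\ell^{0.65}\rceil$. Since $v\notin X_j$, some node within $G_n$-distance $L^{0.45}$ of $v$ has age at least $\sigma j-j^{0.6}\ge t-L^{0.66}$. That node is either stray or within $G_n$-distance $L^{0.67}$ of a source. Thus $Y$ is covered by the $G_n$-balls of radius $2L^{0.67}$ around $S^*\cup X$. Each such ball meets at most one core, so $\hat k\le k+|X|$.

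For a regular source $s$, the same covering gives
$$\text{every node of }Y\text{ within distance }L^{0.85}/2\text{ of }s\text{ is within }G_n\text{-distance }2L^{0.67}\text{ of }s.\tag{7}$$
Since $L^{0.67}\ll\ell^{0.7}\ll L^{0.85}$, these nodes form exactly one core. It contains no other source, and it lies within distance $L^{0.7}$ of $s$. So $\hat k$ is at least the number of regular sources, which completes the proof. ∎

## Appendix D: Proof of Theorem 2

Put
$$\Lambda=\sqrt{\log(N/n)},\qquad\omega=\lfloor\log\min(\Lambda,L)\rfloor .$$
Both tend to infinity. Throughout this appendix, $b$ is an integer in $[\omega,t-1]$.

We first show that few chains pass through any small set of nodes. We then deduce several properties of a typical chain. Finally we show that these properties force a cheapest path to end in the correct core.

**Step 1: There are many open ports.** Reveal links only by calls, and let $M(u)$ be the number of open ports. We claim that w.h.p.
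$$M(u)\ge c|A_u|\quad\text{whenever }1\le u\le t\text{ and }|A_u|\ge\omega.\tag{8}$$

Order the cells by the time at which they first contain an infected node. At that time, designate one unrevealed port of the cell. Call the cell *marked* if its internal $H$-delays sum to at most one and the designated port has delay greater than a large constant $\Delta'$. These delays have not yet been examined, so each cell is marked with conditional probability bounded below. By Chernoff bounds, w.h.p. for every $i\ge c\omega$, a fixed positive fraction of the cells with indices in $(i/2,i]$ are marked.

Given $u$, let $i$ be the number of cells reached by time $u-1$. By (G2), $i\ge c|A_u|$. If $\Delta'$ is large, (G2) also shows that at most $i/2$ cells were reached before $u-\Delta'$. Thus $c|A_u|$ designated ports belong to infected nodes and have not called by time $u$.

Such a port is open unless another call has taken it. While at most $m\le n$ nodes are infected, the expected number of calls into cells already reached is at most $Cm^2/N$. Apply Markov's inequality for $m=n,\lceil n/2\rceil,\lceil n/4\rceil,\dots$ Since $n=o(N)$, w.h.p. this number is $o(m)$ uniformly in $m\le n$. This proves (8).

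**Step 2: Chains are spread out.** If $v\in G_n$ has age less than $b$, let $x_b(v)$ be the oldest node of age less than $b$ on its chain. Let $D_b(x)$ be the number of such $v$ for which $x_b(v)=x$ and the chain from $v$ to $x$ has at most $b^2$ edges. We claim that w.h.p., for all $b$,
$$\sum_xD_b(x)^2\le n^2b^C/|A_{t-b}|.\tag{9}$$

Define the *record* to consist of the $H$-delays, the times of all calls up to $t$, which of these calls are idle, and the landing ports of the others. It determines the infection times up to $t$ and the function $M$. It omits the identity of each calling port and the target of each idle call. Call each omitted entry a *slot*.

The evolution of the record depends on the open ports only through their number. So, given the record, the slots are filled in time order by uniform choices among the ports then open. Every admissible filling has the same probability.

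Now condition also on the contents of any $m$ slots. The remaining slots are uniformly filled with the remaining ports, and they can again be generated in time order. Hence an unconditioned call at time $u$ is made by any given port with probability at most
$$1/(M(u-)-m).\tag{10}$$

Fix a record satisfying (8). If $|A_{t-b}|\le b^3$, then (9) is trivial. Otherwise choose $v,v'$ independently and uniformly in $G_n$. Expose the chain of $v$ backward to $x_b(v)$, for at most $b^2$ edges. Let $\Gamma$ be the set of nodes within $H$-distance $b^2$ of this piece. By polynomial growth, $|\Gamma|\le b^C$.

Expose the chain of $v'$ in the same way, stopping if it meets the first piece. The record determines every parent along an $H$-edge, so $O(b^2)$ slots are exposed in all. The pieces can meet only if $v'\in\Gamma$, or if a newly exposed call on the chain of $v'$ is made from $\Gamma$. All these calls occur after time $t-b$. By (8) and (10), the probability of a meeting is at most
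$$\frac{|\Gamma|}{n}+\frac{Cb^2|\Gamma|}{c|A_{t-b}|-Cb^2}\le\frac{b^C}{|A_{t-b}|}.$$
This bounds the conditional mean of $n^{-2}\sum_xD_b(x)^2$. Markov's inequality, with an extra factor $b^2$, proves (9).

By the Cauchy–Schwarz inequality, every node set $B$, however it depends on the process, then satisfies
$$\sum_{x\in B}D_b(x)\le n\big(b^C|B|/|A_{t-b}|\big)^{1/2}.\tag{11}$$

**Step 3: Typical chains.** Suppose that a landing node $x$ was infected through the link $e$. Call $x$ *$b$-crowded* if some node infected before $x$ is within distance $b^{0.9}+\Lambda$ of $x$ in $G-e$.

The landing port is uniform among the ports of healthy nodes. By this and (3), a node of rank $i\le Cne^{-cb}$ is $b$-crowded with probability at most
$$C(i/N)\,d^{2(b^{0.9}+\Lambda)}\le e^{-\sqrt b}.\tag{12}$$
Here we used $n/N=e^{-\Lambda^2}$.

Put $w=\lceil b^{0.1}\rceil$, and let $I_b(v)$ be the set of nodes on the chain of $v$ with ages in $[b,b+w]$. Call $v\in G_n$ *typical* if the following hold for every $b$.

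- **(P0)** The age of $v$ is less than $\omega$. Its chain to $x_b(v)$ has at most $b^2$ edges. For every $j\ge\sqrt\omega$, no node of $X_j$ is within distance $\sqrt{h_j}$ of $v$.
- **(P1)** $|I_b(v)|\le8dw$.
- **(P2)** If $b+w<t$, then $I_b(v)$ contains a landing node.
- **(P3)** No node of $I_b(v)$ is $b$-crowded, and no $b$-slow node of $A_{t-b}$ is within distance $b^{0.45}$ of $I_b(v)$.
- **(P4)** For $b=\lfloor t-1\rfloor$, the source of $v$, which lies in $I_b(v)$, is regular.

By (G2), (1) and (5), w.h.p. only $o(n)$ nodes violate (P0).

For the other conditions we need a counting observation. Suppose that each rank $i\le Cne^{-cb}$ carries a nonnegative variable with mean at most $\mu_b$. Then w.h.p., for all $b$, the sum of these variables over $A_{t-b}$ is at most $2b^3\mu_b|A_{t-b}|$. Indeed, by (G2), rounding $|A_{t-b}|$ up to a power of two gives one of $O(b)$ deterministic values. Apply Markov's inequality at each value. The total failure probability is $\sum_{b\ge\omega}O(b^{-2})=o(1)$.

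Let $B_b$ be the set of nodes $x_b(v)$ for which $v$ satisfies (P0) but violates one of (P1)–(P4) at $b$. We bound its size according to the first condition violated.

- For (P1), the parent of $x_b(v)$ is at least $8dw$ generations below a node of $A_{t-b}$, and is infected within time $w$ of it. By (1) and the observation, there are at most $Cb^3e^{-w}|A_{t-b}|$ possibilities.
- For (P2), that parent is within $H$-distance $8dw$ of $A_{t-b-w}$. Polynomial growth and (G2) give at most $Cw^\alpha e^{-cw}|A_{t-b}|$ possibilities.
- For (P3), the bounds (2) and (12) and the observation give at most $Cb^3d^{8dw+b^{0.45}}e^{-\sqrt b}|A_{t-b}|$ possibilities.
- For (P4), Appendix C gives at most $Cd^{8dw}ke^{-\sqrt L/2}$ possibilities, and here $b\le CL$.

Thus $|B_b|\le e^{-cb^{0.1}}|A_{t-b}|$. Summing (11) over $b\ge\omega$ shows that w.h.p. all but $o(n)$ infected nodes are typical.

**Step 4: The cost of a typical chain.** The rest of the proof is deterministic. Fix a typical node $v$, with source $s$.

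Let $y$ be a node of age $a\ge\omega$ on its chain. Then $y\in I_b(v)$ for $b=\min(\lfloor a\rfloor,\lfloor t-1\rfloor)$. By (P3), neither $y$ nor any older node within distance $b^{0.45}$ of it is $b$-slow. All nodes in that ball therefore have ages within $b^{0.55}$ of $a$.

Take $j=\lfloor(a-3a^{0.6})/\sigma\rfloor$. The node $y$ is within distance $Ca^2$ of $v$, so $y\notin X_j$ by (P0). Hence
$$F(y)\ge j\ge a/\sigma-4a^{0.6}.$$
Cover the ages from $a$ to $t$ by consecutive windows and apply (P1). The chain from $y$ to $s$ then costs at most
$$C\int_{a-2}^\infty2^{-(x/\sigma)^{0.2}}\,dx\le Ca^{0.8}f(a/\sigma).\tag{13}$$
Together with (P0), this shows that the whole chain costs at most $2\omega^2$. Recall that $s\in Y$, since $s$ is regular.

**Step 5: A cheapest path keeps returning to the chain.** Let $\Pi$ be a cheapest path from $v$ to $Y$. Condition (P3) has the following consequence.

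**(∗)** Let $x$ be a landing node of age $a\ge\omega$ on the chain. Every walk of length at most $(a-2)^{0.9}+\Lambda$ from $x$ to an older node uses the link that infected $x$.

*First, $\Pi$ visits a landing node on the chain of age at least $\omega$.* The path costs at most $2\omega^2$, and all scores in $Y$ exceed $3\omega$. So within $2\omega^2/f(3\omega)$ steps it reaches a node $z$ with $F(z)\ge3\omega$. This number of steps is less than $\sqrt{h_{3\omega}}$, so $z\notin X_{3\omega}$. Hence a path of at most $C\omega^{0.4}$ edges joins $z$ to a node $z'$ of age greater than $2\omega$.

By (P2), the chain has at least $\omega^{0.8}$ landing nodes with ages in $[\omega,2\omega]$. From any one of them, walk along the chain to $v$, along $\Pi$ to $z$, and then to $z'$. This walk has length at most $e^\omega\le\Lambda$. By (∗), it uses the link that infected its starting node. The part along the chain does not use that link. The part from $z$ to $z'$ is too short to contain all these distinct links. So $\Pi$ uses one of them, and visits the corresponding landing node.

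*Next, if $\Pi$ visits a landing node $y$ on the chain of age $a\in[\omega,t-2t^{0.8}]$, it also visits an older one.* Put $j=\lceil(a+a^{0.8})/\sigma\rceil$. By (6), all scores in $Y$ are at least $j$. The part of $\Pi$ from $y$ onward is a cheapest path from $y$ to $Y$, so its cost is bounded by (13). Each node of score less than $j$ costs at least $cf(a/\sigma)$. Therefore $\Pi$ reaches a node $z$ with $F(z)\ge j$ within $Ca^{0.8}$ steps of $y$.

By (P0), $z\notin X_j$. So a path of at most $Ca^{0.4}$ edges joins $z$ to a node $z'$ of age at least $a+a^{0.8}/2$. By (P2), the chain has at least $a^{0.5}$ landing nodes with ages in $(a,a+a^{0.7}]$. By (P1), the walk from any of them along the chain to $y$, along $\Pi$ to $z$, and then to $z'$ has length at most $Ca^{0.8}$. As before, (∗) forces $\Pi$ to use the link of one of these older landing nodes.

*Finally, $\Pi$ ends in the core of $s$.* Repeating the last argument, $\Pi$ visits a node $y$ of the chain with age $a>t-2t^{0.8}$. By (P1), $y$ is within $Ct^{0.8}$ edges of $s$. By (6), every node outside $Y$ costs at least $f(\ell)\ge cf(a/\sigma)$. So (13) shows that $\Pi$ ends within $Ct^{0.8}$ further steps.

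Its endpoint is thus within distance $CL^{0.8}<L^{0.85}/2$ of $s$. By (7), the endpoint lies in the core of $s$, which contains no other source. Every typical node is therefore assigned correctly. ∎

## Appendix E: Proof of Theorem 3

Color each infected node by its source. Let $n'=\min(n,\lfloor c_1N\rfloor)$ for a small constant $c_1>0$. It suffices to count errors among the first $n'$ infected nodes. We show that many links join nodes of different colors, and that these links force errors.

While at most $i\le2c_1N$ nodes are infected, the expected number of idle calls is at most $Ci^2/N$. Apply Markov's inequality at powers of two. For small $c_1$, with probability at least $1/2$ this number is at most $i/4$ for every $i\le n'$. On this event, whenever $i\le n'$ nodes are infected, the number of open ports satisfies
$$M\ge3i-2(i-k)-i/2\ge i/2+4 .$$
The event is determined by the record defined in Appendix D. Condition on a record for which it holds.

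Let $\xi$ be the conditional probability that two distinct, uniformly chosen open ports have different colors. Initially $\xi\ge3/(2d)$. An idle call removes a uniform pair of open ports and leaves $\xi$ unchanged.

Any other call replaces a uniform open port by $g$ ports of the same color, where $2\le g\le d-1$. Let $M'$ be the resulting number of open ports. Unless both chosen ports are new, their predecessors form a uniform pair of distinct earlier ports. Hence $\xi$ is multiplied by
$$1-\frac{g(g-1)}{M'(M'-1)}.$$
Since $M'\ge g+1$, this factor is at least $2/d$. It is also at least $1-C/i^2$. The product of all the factors is therefore bounded below by a positive constant.

At the time of the $n'$th infection, the expected number of pairs of open ports with different colors is consequently at least $cn^2$. Each pair forms a link with conditional probability at least $1/(dN)$. The expected number of links between two sources is $O(k^2/N)=o(n^2/N)$. So, in expectation, at least $cn^2/N$ links among the first $n'$ nodes join different colors and have a later endpoint that is not a source.

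Now condition on $G$, $S^*$ and all infection times. Each non-source node $v$ was infected through a uniformly chosen edge from an earlier neighbor, independently over $v$. Let $e(v)$ be the least conditional error probability of any guess of its color.

The choice of edge at $v$ is independent of the colors of its earlier neighbors. If two such neighbors $y,y'$ have different colors, at least one differs from the guess. Thus
$$e(v)\ge\frac1d\,\mathbb P(y\text{ and }y'\text{ have different colors}).$$
Averaging over the parent $y'$ of $v$ shows that $v$ differs in color from any given earlier neighbor $y$ with conditional probability at most $d\,e(v)$.

The conditional expected number of links counted above is therefore at most $d^2\sum_ve(v)$. Taking expectations gives $\mathbb E\sum_ve(v)\ge cn^2/N$, as claimed. ∎
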